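\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\clB}{\mathcal B}
\newcommand{\clE}{\mathcal E}
\newcommand{\clH}{\mathcal H}
\newcommand{\clR}{\mathcal R}
\newcommand{\clU}{\mathcal U}
\newcommand{\clW}{\mathcal W}
\newcommand{\clX}{\mathcal X}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cnt}{\mathsf n}
\newcommand{\Id}{\mathbf 1}
\newcommand{\ex}{\mathrm e}
\newcommand{\ii}{\mathrm i}
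\newcommand{\dd}{\mathrm d}
\newcommand{\rn}[1]{\|#1\|_{\mathrm r}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title[Oblique projections and disjoint actuators]{Oblique projections based on the first
eigenfunctions: uniform bounds require a surplus of disjoint actuators in dimension $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The oblique projection feedback of Kunisch and Rodrigues prescribes the evolution of $M$
eigenmodes of a parabolic equation by means of $M$ actuators. Its standard hypothesis is a bound
for the projection which is uniform in~$M$. On an interval this bound is known for the first $M$
eigenfunctions and $M$ disjoint actuators. We prove that, for the first $M$ Dirichlet or Neumann
eigenfunctions of the Laplacian, it fails in every bounded Lipschitz domain of dimension $d\ge2$
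and for all disjointly supported actuators, whatever their shapes, positions, and profiles. More
precisely, with these eigenfunctions and $N_M$ disjoint actuators, a uniform bound can be achieved
if, and only if, $\liminf N_M/M>1$. In that case small cubes suffice. The actuators are not assumed
to be local. The main step shows that matrices whose entrywise moduli are uniformly bounded
operators cannot, in a limiting sense, move frequencies from one side of a sphere to the other.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. We are interested in the equation
\begin{equation}\label{sys}
\tfrac{\partial}{\partial t}y+(-\nu\Delta+\Id)y+ay+b\cdot\nabla y=\sum_{j=1}^N u_j(t)\Phi_j,
\qquad y(0)=y_0,
\end{equation}
under homogeneous Dirichlet or Neumann boundary conditions. Here $\nu>0$, the coefficients
$a(x,t)$ and $b(x,t)$ are bounded, $u$ is the control input, and the actuators $\Phi_j$ belong to
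$H\coloneqq L^2(\Omega)$. Typically they are multiples of indicator functions of pairwise disjoint
sets. We write $A=-\nu\Delta+\Id$ and $A_{\rm rc}=a\Id+b\cdot\nabla$, we fix an orthonormal basis
$(e_i)_{i\ge1}$ of eigenfunctions of $A$ with eigenvalues $\alpha_1\le\alpha_2\le\cdots$, and we set
\[
\clE_M\coloneqq\linspan\{e_1,\dots,e_M\},\qquad \clU\coloneqq\linspan\{\Phi_1,\dots,\Phi_N\}.
\]

Suppose that $H=\clW\oplus\clE_M^\perp$ for a subspace $\clW\subseteq\clU$, and let
$P_{\clW}^{\clE_M^\perp}$ be the projection onto $\clW$ along $\clE_M^\perp$. The feedback
\begin{equation}\label{feed}
\sum_{j=1}^N u_j\Phi_j=P_{\clW}^{\clE_M^\perp}\bigl(Ay+A_{\rm rc}y-\lambda y\bigr)
\end{equation}
was introduced by Kunisch and Rodrigues~\cite{KR19}, with $N=M$ and $\clW=\clU$. It makes the
first $M$ modes of $y$ decay as $\ex^{-\lambda t}$. It can be computed in real time, and for this
reason it is proposed in~\cite{Rod22} as an alternative to Riccati feedbacks. The remaining modes
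are handled under the hypothesis that, for a sequence of spaces $\clW=\clW_M$,
\begin{equation}\label{hyp}
\limsup_{M\to+\infty}\bigl\|P_{\clW_M}^{\clE_M^\perp}\bigr\|<+\infty.
\end{equation}
Under~\eqref{hyp}, any prescribed exponential decay rate is reached for large $M$ and $\lambda$;
see \cite[Thm.~2.8]{Rod22}. The same hypothesis gives semiglobal stabilization of semilinear
equations in~\cite[Thm.~1.3]{Rod20}.

For $d=1$, Rodrigues and Sturm~\cite{RS20} proved~\eqref{hyp} with $M$ disjoint intervals as
actuator supports. For rectangles a uniform bound follows by taking Cartesian
products~\cite[sect.~4.8]{KR19}, but the eigenfunctions obtained in this way are not the first
ones. This is why other families are admitted in~\cite[Assum.~2.4]{Rod22}. A general domain has no
such products, and there the first eigenfunctions are the natural choice. We ask whether, for
$d\ge2$, a good design of $M$ disjoint actuators can give~\eqref{hyp}.

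\begin{definition}\label{D:disjoint}
A family $\Phi=(\Phi_j)_{j=1}^N$ in $H$ is \emph{disjoint} if $|\Phi_j|_H=1$ and $\Phi_j\Phi_k=0$
almost everywhere for $j\ne k$. We set
\[
C_M(\Phi)\coloneqq\inf\bigl\{\|P_{\clW}^{\clE_M^\perp}\|\;\big|\;\clW\subseteq\clU,\
H=\clW\oplus\clE_M^\perp\bigr\},\qquad\inf\emptyset\coloneqq+\infty.
\]
\end{definition}

The answer is negative in every domain, rectangles included. For $d\ge2$ and every $C\ge1$ we
find $\varepsilon>0$, depending only on $d$ and $C$, such that for all large $M$ and all disjoint
families
\begin{equation}\label{main-intro}
C_M(\Phi)\le C\quad\Longrightarrow\quad N>(1+\varepsilon)M.
\end{equation}
This follows from Theorem~\ref{T:main}, which also shows that the loss concerns a positive
proportion of the directions in $\clE_M$. Conversely, $(1+\varepsilon)M$ disjoint cubes of small
total volume give a bound of order $\varepsilon^{-1}$; see Theorem~\ref{T:cubes}. Together these
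results determine the numbers of disjoint actuators for which~\eqref{hyp} can hold; see
Corollary~\ref{C:iff}.

The closest earlier results concern point sampling. Kozma, Nitzan, and Olevskii~\cite{KNO23} found
a set with no Riesz basis of exponentials. Recently Ortega-Cerd\`a~\cite{OC26} and
Wan~\cite{Wan26} proved independently that a ball in $\R^d$, $d\ge2$, has none. Thus functions with
frequencies in a ball cannot be sampled at points both stably and without redundancy.
Huang~\cite{Hua26} deduced that stable point sampling of spherical polynomials needs a
proportional surplus of nodes, and the size of the surplus for the ball is studied in~\cite{LP26}.

These results do not decide~\eqref{main-intro}, because an actuator need not resemble a point. Its
support may consist of many pieces scattered through $\Omega$, so that it couples distant regions.
Point sampling is unaffected by a translation of the set of frequencies, a symmetry which is
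exploited in~\cite{KNO23}. Scattered actuators do not have this symmetry. The only property of the
actuators that we use is that the map $u\mapsto\sum_ju_j\Phi_j$ stays bounded when each $\Phi_j$ is
replaced by $|\Phi_j|$.

The main new tool is Theorem~\ref{T:nocross}. It says that a matrix with the corresponding property
cannot send frequencies lying just inside a sphere to frequencies lying just outside it. To prove
it we reduce to weighted permutations and pass to a stationary limit. Each ergodic component of the
limit either scatters almost every plane wave, or is a linear map up to a coboundary. Here we adapt
arguments of Bourgain~\cite{Bou90} and of Moore and Schmidt~\cite{MS80}. The last step, where the
two sides of the sphere are played against each other, is inspired by the works on exponential
bases cited above. The converse, Theorem~\ref{T:cubes}, is an application of restricted
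invertibility~\cite{SS12}, in the spirit of known frame subsampling results such as~\cite{BSU23}.

\medskip\noindent
\emph{Contents.} Section~\ref{S:setting} turns the question into one about matrices on a discrete
torus. Section~\ref{S:cross} is devoted to Theorem~\ref{T:nocross}. The results on actuators are
proved in section~\ref{S:number}. Their scope is discussed in sections~\ref{S:remarks}
and~\ref{S:concl}.

\section{Disjoint actuators and the first eigenfunctions}\label{S:setting}
We write $\|\cdot\|$ for operator norms, $\hs{\cdot}$ for Hilbert--Schmidt norms, and $\|\cdot\|_p$
for the norm of $\ell^p(\Z^d)$. Real spaces are complexified when convenient. The singular values
of a finite rank operator $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $\cnt(X,c)$ is the number of
them which are at least $c>0$. The inequality $s_{i+j+1}(X+Y)\le s_{i+1}(X)+s_{j+1}(Y)$ gives
\begin{equation}\label{count}
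\cnt(X+Y,c)\le\cnt(X,c/2)+4c^{-2}\hs{Y}^2.
\end{equation}
The \emph{regular norm} $\rn{X}$ of a matrix is the operator norm of the matrix of the moduli of
its entries. It is submultiplicative, and $\|X\|\le\rn{X}=\rn{X^*}$.

\subsection{Assumptions}
The first assumption is in force throughout sections~\ref{S:setting}--\ref{S:number}.

\begin{assumption}\label{A:dom}
We have $d\ge2$, the domain $\Omega\subset\R^d$ is bounded and Lipschitz, and $A=-\nu\Delta+\Id$
is taken with Dirichlet or with Neumann boundary conditions.
\end{assumption}

We shall use the Weyl law: the $i$th eigenvalue of $-\Delta$ is asymptotic to
$c_d(i/|\Omega|)^{2/d}$, with $c_d>0$ depending only on $d$. See~\cite{NS05} for the Neumann case.
The same law holds for a flat torus, and for a finite disjoint union of cubes under Dirichlet
conditions.

\begin{assumption}\label{A:act}
The actuators satisfy $\bigl|\sum_{j=1}^Nu_j|\Phi_j|\bigr|_H\le K|u|$ for all $u\in\R^N$.
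\end{assumption}

Disjoint families satisfy Assumption~\ref{A:act} with $K=1$. More generally, by the
Cauchy--Schwarz inequality, it holds with $K=k^{1/2}$ if $|\Phi_j|_H=1$ and at most $k$ actuators
are nonzero at almost every point.

\subsection{Oblique projections and singular values}
The matrix to be inverted in~\eqref{feed} is
\[
\Theta=\Theta_M(\Phi)\coloneqq\bigl[(e_i,\Phi_j)_H\bigr]\in\R^{M\times N}.
\]
For $N=M$ the next lemma is contained in~\cite[Cor.~3.5]{RS20}.

\begin{lemma}\label{L:sing}
For a disjoint family, $C_M(\Phi)=1/s_M(\Theta)$. The infimum is attained if it is finite.
\end{lemma}

\begin{proof}
Let $Bu\coloneqq\sum_ju_j\Phi_j$ and $Fy\coloneqq((y,e_i)_H)_{i=1}^M$. Then $B$ and $F^*$ are
isometries and $FB=\Theta$. An operator with range in $\clU$ which vanishes on
$\clE_M^\perp=\ker F$ has the form $P=BXF$, and $\|P\|=\|X\|$. It is a projection with kernel
$\clE_M^\perp$ exactly when $FP=F$, that is, when $\Theta X=\Id$. A right inverse of $\Theta$
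exists exactly when $s_M(\Theta)>0$, and then its least possible norm is $1/s_M(\Theta)$.
\end{proof}

\subsection{Reduction to a discrete torus}
Let $\Z_n\coloneqq\Z/n\Z$. We identify $\T^d\coloneqq(\R/2\pi\Z)^d$ with $[-\pi,\pi)^d$ and give
it the normalized Lebesgue measure. The vectors $\chi_\xi(z)=n^{-d/2}\ex^{\ii\xi\cdot z}$, with
$\xi\in\frac{2\pi}n\Z^d\cap\T^d$, are an orthonormal basis of $\ell^2(\Z_n^d)$. For a function $f$
on $\T^d$, the multiplier $f(D)$ is defined by $f(D)\chi_\xi=f(\xi)\chi_\xi$. We set
\[
\Pi_n\coloneqq1_{\{|\xi|<1\}}(D),\qquad m_n\coloneqq\operatorname{rank}\Pi_n.
\]
The ratio $m_n/n^d$ has a positive limit. Hence, if $n(M)$ is the largest $n$ with $m_n\le M$,
then $m_{n(M)}/M\to1$. Let $P_M$ be the orthogonal projection in $H$ onto $\clE_M$, and let
$1_z$, $z\in\Z_n^d$, be the canonical basis of $\ell^2(\Z_n^d)$.

\begin{lemma}\label{L:torus}
There is $C_d$, depending only on $d$, with the following property. For every $\vartheta>0$ and
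all large $M$ there is an operator $R\colon\ell^2(\Z_n^d)\to H$, where $n=n(M)$, such that
\[
\|R\Pi_n\|\le1,\qquad\hs{P_M-R\Pi_nR^*}^2\le\vartheta M,\qquad
\Bigl|\sum_zv(z)|R1_z|\Bigr|_H\le C_d|v|\quad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Let $\Omega'$ be the cubic flat torus of volume $|\Omega|$, divided into $k^d$ equal cubes. Take a
grid of open cubes of the same size in $\R^d$, and let $O$ be the union of those contained in
$\Omega$. Then $\gamma\coloneqq(|\Omega|/|O|)^{2/d}-1$ tends to zero as $k\to+\infty$. Translate the
cubes of $O$ to distinct cubes of $\Omega'$. Composition with this piecewise translation, followed
by extension by zero, defines a contraction $I\colon L^2(\Omega')\to H$ with $|If|=I|f|$.

Let $G$ be the orthogonal projection in $H$ onto the first $M$ Dirichlet eigenfunctions of $O$.
Let $\lambda_i^O$ and $\lambda_i$ be the eigenvalues of $-\Delta$ in $O$ and in $\Omega$. The
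numbers $g_i\coloneqq|Ge_i|_H^2\in[0,1]$ satisfy $\sum_ig_i=M$ and
$\sum_i\lambda_ig_i=\sum_{i\le M}\lambda_i^O$. Hence, for $M'\ge M$,
\[
\sum_{i\le M}(\lambda_i^O-\lambda_i)=\sum_{i\ge1}(\lambda_i-\lambda_M)(g_i-1_{\{i\le M\}})
\ge(\lambda_{M'}-\lambda_M)\sum_{i>M'}g_i,
\]
because all the terms in the middle sum are nonnegative. By the Weyl law the left side is at most
$(\gamma+o(1))M\lambda_M$. Taking $M'=\lfloor(1+t)M\rfloor$ with $t>0$, and using
$\hs{G-P_M}^2=2\sum_{i>M}g_i$, we obtain
\[
\limsup_{M\to+\infty}\frac{\hs{G-P_M}^2}M\le2t+\frac{2\gamma}{(1+t)^{2/d}-1}.
\]
The right side is as small as we wish if we choose first $t$ and then $k$. The same estimate holds
in $\Omega'$, for $G'\coloneqq I^*GI$ and the projection $P_M'$ onto the first $M$ exponentials.
Since $G=IG'I^*$, we can fix $k$ so that $\hs{P_M-IP_M'I^*}^2\le\vartheta M/4$ for large $M$.

By a unitary dilation we identify $L^2(\Omega')$ with $L^2((\R/n\Z)^d)$. Fix a Schwartz function
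$\phi$ such that $\int\phi(x)\ex^{-\ii\xi\cdot x}\dd x$ equals $1$ for $|\xi|\le1$ and $0$ for
$|\xi|\ge2$. Regarding $v$ as periodic, set $Jv\coloneqq\sum_{z\in\Z^d}v(z)\phi(\cdot-z)$. By the
Poisson formula, $J\chi_\xi(x)=n^{-d/2}\ex^{\ii\xi\cdot x}$ for $|\xi|<1$. So $\|J\Pi_n\|=1$, and
$J\Pi_nJ^*$ is the projection onto the first $m_n$ exponentials. It differs from $P_M'$ by a
projection of rank $M-m_n=o(M)$. Therefore $R\coloneqq IJ$ satisfies the first two inequalities.
The third follows from the Schur test, since $\int|\phi|$ and $\sup_x\sum_z|\phi(x-z)|$ are finite.
\end{proof}

\section{Regular matrices and frequencies near the sphere}\label{S:cross}
In this section $n$ runs through a sequence tending to infinity, and $\Lim$ is the limit along a
fixed free ultrafilter. Let $\clB$ be the $*$-algebra of the sequences $X=(X_n)$ of operators on
$\ell^2(\Z_n^d)$ with $\|X\|\coloneqq\sup_n\|X_n\|<+\infty$. It carries the positive trace
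\[
\tau(X)\coloneqq\Lim n^{-d}\tr X_n.
\]
Let $\clR\subset\clB$ be the $*$-subalgebra defined by $\rn{X}\coloneqq\sup_n\rn{X_n}<+\infty$,
where matrices are written in the canonical basis. It contains the shifts
$S_xv\coloneqq v(\cdot+x)$, $x\in\Z^d$. It also contains $f(D)=\sum_x\widehat f(x)S_x$ for every
smooth $f$ on $\T^d$. For Riemann integrable $f$ we have $\tau(f(D))=\int f$.

Let $\Sph$ be the unit sphere, $\sigma$ its normalized surface measure, and
$\rho(\xi)\coloneqq|\xi|-1$. For $0<\delta<\frac14$ we define the shells and the crossing set
\[
\Sigma_\delta^\pm\coloneqq\{\xi\in\T^d\mid0<\pm\rho(\xi)<\delta\},\qquad
\clX_\delta\coloneqq(\Sigma_\delta^-\times\Sigma_\delta^+)\cup(\Sigma_\delta^+\times\Sigma_\delta^-).
\]

\subsection{The transfer measure}
For $W\in\clR$, let $\Gamma_W$ be the weak limit, along the ultrafilter, of the measures on
$\T^d\times\T^d$ which give the mass $n^{-d}|(W_n\chi_\xi,\chi_\eta)|^2$ to the point $(\xi,\eta)$.
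Then
\begin{equation}\label{Gamma}
\int f(\xi)g(\eta)\,\dd\Gamma_W=\tau\bigl(W^*g(D)Wf(D)\bigr)
\end{equation}
for continuous $f$ and $g$. Both marginals of $\Gamma_W$ have densities bounded by $\|W\|^2$,
so~\eqref{Gamma} extends to Riemann integrable $f$ and $g$. For a measure $\Gamma$ on
$\T^d\times\T^d$ we write
\[
\widehat\Gamma(x,y)\coloneqq\int\ex^{\ii(y\cdot\eta-x\cdot\xi)}\,\dd\Gamma,\qquad
\Gamma[k,k']\coloneqq\sum_{x,y\in\Z^d}\widehat\Gamma(x,y)k(x)k'(y).
\]
For smooth even functions, $\int f(\xi)g(\eta)\,\dd\Gamma=\Gamma[\widehat f,\widehat g]$. We say
that $\Gamma$ has \emph{Schur bound} $b_0$ if all the sums $\sum_y|\widehat\Gamma(x,y)|$ and
$\sum_x|\widehat\Gamma(x,y)|$ are at most $b_0$. In that case, for conjugate exponents,
\begin{equation}\label{Schur}
|\Gamma[k,k']|\le b_0\|k\|_p\|k'\|_{p'}.
\end{equation}

\begin{lemma}\label{L:Schur}
For $W\in\clR$, the measure $\Gamma_W$ has Schur bound $\rn{W}^2$.
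\end{lemma}

\begin{proof}
By~\eqref{Gamma},
\begin{equation}\label{Gammahat}
\widehat\Gamma_W(x,y)=\Lim n^{-d}\sum_{z,z'}W_n(z'+y,z+x)\overline{W_n(z',z)}.
\end{equation}
The column sums $r_n(z)\coloneqq\sum_{z'}|W_n(z',z)|$ satisfy $\sum_zr_n(z)^2\le\rn{W}^2n^d$. The
sum of $|\widehat\Gamma_W(x,y)|$ over any finite set of $y$ is at most
$\Lim n^{-d}\sum_zr_n(z+x)r_n(z)\le\rn{W}^2$. For sums over $x$ we use the rows.
\end{proof}

\subsection{Thin shells}
Fix a smooth even function $\varphi$ on $\R$, nonincreasing on $[0,+\infty)$, equal to $1$ on
$[-1,1]$ and to $0$ outside $(-2,2)$. We set
\[
\varphi_\delta(\xi)\coloneqq\varphi(\rho(\xi)/\delta),\qquad
k_\delta\coloneqq\delta^{-1/2}\widehat\varphi_\delta,\qquad
\beta\coloneqq\tfrac{d-1}2,\qquad\langle x\rangle\coloneqq1+|x|.
\]
Every positive measure $\Gamma$ satisfies
\begin{equation}\label{cross-k}
\delta^{-1}\Gamma(\clX_\delta)\le\delta^{-1}\int\varphi_\delta(\xi)\varphi_\delta(\eta)\,\dd\Gamma
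=\Gamma[k_\delta,k_\delta].
\end{equation}

\begin{lemma}\label{L:shell}
Define $p>2$ by $d/p=\beta-\frac14$. There are $C,c_0>0$ such that, for $0<\delta<\frac14$:
\begin{enumerate}
\item[(i)] $|\widehat\varphi_\delta(x)|\le C\delta\langle x\rangle^{-\beta}\langle\delta x\rangle^{-d}$
and $\|k_\delta\|_2\le C$;
\item[(ii)] $\|\delta^{-1}\widehat\varphi_\delta-c_0\widehat\sigma\|_p\le C\delta^{1/4}$ and
$\|\widehat\varphi_\delta\|_{p'}\le C\delta^{-1/4}$.
\end{enumerate}
Moreover, with $k^g_\delta(x)\coloneqq\delta^{d/2}g(\delta x)\ex^{\ii|x|}$:
\begin{enumerate}
\item[(iii)] for each $\vartheta>0$ there is $g\in C_c(\R^d\setminus\{0\})$ with
$\limsup_{\delta\to0}\|k_\delta-\operatorname{Re}k^g_\delta\|_2\le\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical asymptotics of Bessel functions; see~\cite[Ch.~VIII]{Ste93}. For
$|x|\ge\frac12$ we have $\widehat\sigma(x)=\operatorname{Re}(h(|x|)\ex^{\ii|x|})$, where
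$|h^{(j)}(s)|\le C_js^{-\beta-j}$ and $s^\beta h(s)$ has a limit $h_\infty$ at infinity. In
particular $|\widehat\sigma|+|\nabla\widehat\sigma|\le C\langle x\rangle^{-\beta}$. In polar
coordinates, with $c_1=c_1(d)>0$,
\begin{equation}\label{polar}
\widehat\varphi_\delta(x)=c_1\delta\int\varphi(t)(1+\delta t)^{d-1}\,
\widehat\sigma\bigl((1+\delta t)x\bigr)\,\dd t.
\end{equation}
This is $O(\delta\langle x\rangle^{-\beta})$. If $\delta|x|\ge1$, each integration by parts against
$\ex^{\ii t\delta|x|}$ gains a factor $(\delta|x|)^{-1}$. This gives the pointwise bound in~(i).
The bound for $\|k_\delta\|_2$ follows because $2\beta=d-1$.

With $c_0\coloneqq c_1\int\varphi$, formula~\eqref{polar} also gives
\[
|\delta^{-1}\widehat\varphi_\delta(x)-c_0\widehat\sigma(x)|\le
C\langle x\rangle^{-\beta}\min\{1,\delta\langle x\rangle\}.
\]
As $0<\beta-d/p<1$, the $\ell^p$ norm of the right side is
$O(\delta^{\beta-d/p})=O(\delta^{1/4})$. As $\beta p'<d$, part~(i) gives
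$\|\widehat\varphi_\delta\|_{p'}\le C\delta^{1+\beta-d/p'}=C\delta^{-1/4}$.

Finally, let $g_0(v)\coloneqq c_1h_\infty|v|^{-\beta}\int\varphi(t)\ex^{\ii t|v|}\dd t$ and fix
$s\in(0,1)$. By~\eqref{polar}, we have
$k_\delta=\operatorname{Re}k_\delta^{g_0}+o(\delta^{d/2})$ uniformly for $s\le\delta|x|\le1/s$.
By~(i), the remaining $x$ contribute $O(s+\delta)$ to $\|k_\delta\|_2^2$. So~(iii) holds with $g$
equal to $g_0$ times a suitable cutoff.
\end{proof}

The next lemma shows that what is sent from a shell of width $\delta$ to a neighbourhood of the
sphere stays, essentially, in a shell of comparable width.

\begin{lemma}\label{L:scale}
Let $W\in\clR$. There are $C>0$ and a function $\omega$, with $\omega(\varepsilon)\to0$ as
$\varepsilon\to0$, such that for $L\ge1$ and $0<L\delta\le\varepsilon<\frac14$,
\[
\delta^{-1}\Gamma_W\bigl\{|\rho(\xi)|\le\delta,\ 2L\delta\le|\rho(\eta)|\le\varepsilon\bigr\}
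\le\omega(\varepsilon)+CL^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $F(\delta,\varepsilon)\coloneqq\delta^{-1}\int\varphi_\delta(\xi)\varphi_\varepsilon(\eta)\,\dd\Gamma_W$
and $F(\varepsilon)\coloneqq c_0\Gamma_W[\widehat\sigma,\widehat\varphi_\varepsilon]$.
By~\eqref{Schur} and Lemma~\ref{L:shell}(ii),
\[
|F(\delta,\varepsilon)-F(\varepsilon)|\le C(\delta/\varepsilon)^{1/4}.
\]
Hence $F(\varepsilon)=\lim_{\delta\to0}F(\delta,\varepsilon)$ is nonnegative and nondecreasing, and
has a limit $F(0+)$. The quantity to be estimated is at most
\[
F(\delta,\varepsilon)-F(\delta,L\delta)\le F(\varepsilon)-F(0+)+2CL^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Stationary rearrangements}\label{sS:stat}
We now study the objects which will arise as local limits of weighted permutations. A
\emph{configuration} is a triple $(\Lambda,w,\pi)$, where $\Lambda\subseteq\Z^d$ is nonempty, $w$
is a complex function on $\Z^d$ with $|w|\le1_\Lambda$, and $\pi\colon\Lambda\to\Z^d$ is an
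injective map given up to an additive constant. The configurations form a standard Borel space
$\clZ$, on which $\Z^d$ acts by
\[
\theta_x(\Lambda,w,\pi)\coloneqq(\Lambda-x,w(\cdot+x),\pi(\cdot+x)).
\]
Let $\fm$ be an invariant measure on $\clZ$, possibly infinite, with $\fm\{0\in\Lambda\}<+\infty$.
We associate with it the measure $\Gamma^\fm$ given by
\begin{equation}\label{Gamma-m}
\widehat{\Gamma^\fm}(x,y)=\int_{\{0,x\in\Lambda\}}w(x)\overline{w(0)}\,
1_{\{\pi(x)-\pi(0)=y\}}\,\dd\fm.
\end{equation}
To see that this defines a positive measure, lift $\fm$ to the triples in which $\pi$ is an actual
map, using the counting measure for the additive constant. The group $\Z^{2d}$ acts on these
triples by $\theta_x$ and by $\pi\mapsto\pi-y$, and it preserves the lifted measure.
Then~\eqref{Gamma-m} is the autocorrelation of the square integrable function
$w(0)1_{\{0\in\Lambda,\,\pi(0)=0\}}$, and the Bochner theorem applies.

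Since $\pi$ is an injective map,
\begin{equation}\label{Schur-m}
\sum_y|\widehat{\Gamma^\fm}(x,y)|\le\fm\{0,x\in\Lambda\},\qquad
\sum_x|\widehat{\Gamma^\fm}(x,y)|\le\fm\{0\in\Lambda\}.
\end{equation}
Together with~\eqref{Schur}, \eqref{cross-k}, and Lemma~\ref{L:shell}(i), this gives
\begin{equation}\label{dom}
\delta^{-1}\Gamma^\fm(\clX_\delta)\le C\,\fm\{0\in\Lambda\},
\end{equation}
with $C$ independent of $\delta$ and $\fm$.

In the rest of this subsection $\fm$ is an ergodic probability measure, with expectation $\E$. We
extend $\pi$ to $\Z^d$ by giving it, at $x$, its value at the lexicographically first of the points
of $\Lambda$ nearest to $x$. This rule commutes with the shifts. Hence the random vectors
$\kappa_x\coloneqq\pi(x)-\pi(0)$ satisfy
\begin{equation}\label{cocycle}
\kappa_{x+x'}=\kappa_x+\kappa_{x'}\circ\theta_x,\qquad
\widehat{\Gamma^\fm}(x,y)=\E\bigl[w(x)\overline{w(0)}1_{\{\kappa_x=y\}}\bigr],
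\end{equation}
and $x\mapsto\kappa_x$ is injective on $\Lambda$. For each $\eta\in\Sph$, the formula
$V_x^\eta f\coloneqq\ex^{\ii\eta\cdot\kappa_x}f\circ\theta_x$ defines a unitary representation of
$\Z^d$ in $L^2(\fm)$. Let $\Sph_0$ be the set of those $\eta\in\Sph$ for which it has an
eigenvector. We distinguish two cases, according to the outer $\sigma$-measure of $\Sph_0$.

\begin{lemma}\label{L:mixing}
If $\Sph_0$ has outer measure zero, then $\Gamma^\fm(\clX_\delta)=o(\delta)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $I_r\coloneqq\{1,\dots,r\}^d$ and, for $\eta\in\Sph$,
\[
Y(h)\coloneqq w(h)\ex^{\ii\eta\cdot\kappa_h},\qquad
\Psi_r(\eta)\coloneqq\sup_{\xi\in\R^d}\Bigl|r^{-d}\sum_{h\in I_r}Y(h)\ex^{\ii\xi\cdot h}\Bigr|\le1.
\]
We first show, as in the uniform Wiener--Wintner theorem~\cite{Bou90}, that
\begin{equation}\label{WW}
\lim_{r\to+\infty}\int_\Sph\E\Psi_r(\eta)^2\,\dd\sigma(\eta)=0.
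\end{equation}
Fix $l$. Averaging over the translations by $I_l$ and using the Cauchy--Schwarz inequality,
\[
\Psi_r(\eta)^2\le l^{-2d}\sum_{z,z'\in I_l}
\Bigl|r^{-d}\sum_{h\in I_r}Y(h+z)\overline{Y(h+z')}\Bigr|+O(l/r).
\]
By~\eqref{cocycle}, $Y(h+z)\overline{Y(h+z')}=(Y(z)\overline{Y(z')})\circ\theta_h$. The mean
ergodic theorem then gives
\[
\limsup_{r\to+\infty}\E\Psi_r(\eta)^2\le
l^{-2d}\sum_{z,z'\in I_l}\bigl|(V^\eta_{z-z'}w(0),w(0))_{L^2(\fm)}\bigr|.
\]
If $\eta\notin\Sph_0$, the spectral measures of $V^\eta$ have no atoms, so by the Wiener lemma the
right side tends to zero as $l\to+\infty$. Dominated convergence yields~\eqref{WW}.

By~\eqref{Schur}, \eqref{cross-k}, and Lemma~\ref{L:shell}(iii), it is enough to show that
$\Gamma^\fm[k,k']\to0$ when each of $k,k'$ is $k_\delta^g$ or its conjugate, for a fixed
$g\in C_c(\R^d\setminus\{0\})$. By stationarity, for every $h\in\Z^d$,
\begin{equation}\label{shifted}
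\Gamma^\fm[k,k']=\E\sum_{x\in\Lambda}w(x)\overline{w(h)}\,k(x-h)\,k'(\kappa_x-\kappa_h).
\end{equation}
Write $x^\circ\coloneqq x/|x|$. For fixed $h$ we have $|x-h|=|x|-h\cdot x^\circ+O(1/|x|)$, and so
\[
\sum_x\bigl|k_\delta^g(x-h)-\ex^{-\ii h\cdot x^\circ}k_\delta^g(x)\bigr|^2\to0
\quad\text{as }\delta\to0.
\]
These sums are bounded uniformly in $h$ and $\delta$. We apply this to $k$ with the vector $h$, and
to $k'$ with the vector $\kappa_h$. The resulting error in~\eqref{shifted} tends to zero, by the
Cauchy--Schwarz inequality, the injectivity of $\kappa$ on $\Lambda$, and dominated convergence.
Averaging over $h\in I_r$ we find, with a sign determined by $k'$,
\begin{align*}
|\Gamma^\fm[k,k']|&\le\E\sum_{x\in\Lambda}|k(x)|\,|k'(\kappa_x)|\,\Psi_r(\pm\kappa_x^\circ)+o(1)\\
&\le\|k\|_2\Bigl(\delta^d\sum_{y\ne0}|g(\delta y)|^2\,\E\Psi_r(\pm y^\circ)^2\Bigr)^{1/2}+o(1).
\end{align*}
The function $\eta\mapsto\E\Psi_r(\eta)^2$ is continuous, so the last Riemann sum converges. We
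obtain $\limsup_{\delta\to0}|\Gamma^\fm[k,k']|^2\le C_g\int_\Sph\E\Psi_r^2\,\dd\sigma$, with $C_g$
independent of $r$. Now we use~\eqref{WW}.
\end{proof}

\begin{lemma}\label{L:rigid}
If $\Sph_0$ has positive outer measure, then there are $\mathbf L\in\R^{d\times d}$ and a
measurable map $U\colon\clZ\to\R^d$ such that
\begin{equation}\label{cobound}
\kappa_x=\mathbf Lx+U\circ\theta_x-U\quad\text{almost surely, for all }x\in\Z^d.
\end{equation}
Furthermore, $\Gamma^\fm(\clX_\delta)=o(\delta)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
The first statement is a variant of results in~\cite{MS80}. We give a direct proof.

\emph{Step 1: the cocycle stays near a linear map.} For $\eta\in\Sph_0$ choose an eigenvector
$f_\eta$ of $V^\eta$. Its modulus is invariant, so we can take $|f_\eta|=1$. Let
$\epsilon\coloneqq1/100$. As $L^2(\fm)$ is separable, there is a subset of $\Sph_0$ of positive
outer measure on which $|f_\eta-f_{\eta'}|_{L^2(\fm)}\le\epsilon$. For $\eta,\eta'$ in this subset
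and $f\coloneqq f_\eta\overline{f_{\eta'}}$, the function $\ex^{\ii(\eta-\eta')\cdot\kappa_x}$ is a
constant of modulus one times $f\,\overline{f\circ\theta_x}$. Since
$|f-1|_{L^2(\fm)}\le\epsilon$,
\begin{equation}\label{char}
\bigl|\E\ex^{\ii(\eta-\eta')\cdot\kappa_x}\bigr|\ge1-2\epsilon\quad\text{for all }x\in\Z^d.
\end{equation}
By continuity~\eqref{char} holds on the closure of the subset, which has positive measure. Let
$\sigma_1$ be the normalized restriction of $\sigma$ to this closure. Its density can be
approximated in $L^1(\sigma)$ by trigonometric polynomials, so $\widehat\sigma_1$ vanishes at
infinity, as $\widehat\sigma$ does. Choose $r>0$ with $|\widehat\sigma_1(y)|^2\le\frac12$ for
$|y|>r$. We square~\eqref{char} and integrate with respect to $\sigma_1\otimes\sigma_1$. With
$\kappa_x'$ an independent copy of $\kappa_x$, the result is
\[
\E|\widehat\sigma_1(\kappa_x-\kappa_x')|^2\ge1-4\epsilon.
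\]
Thus $|\kappa_x-\kappa_x'|>r$ has probability at most $8\epsilon$. Hence there is a deterministic
vector $\ell(x)$ with $\fm\{|\kappa_x-\ell(x)|>r\}\le\frac1{10}$. By~\eqref{cocycle} it follows that
$|\ell(x+x')-\ell(x)-\ell(x')|\le3r$. Therefore $\mathbf Lx\coloneqq\lim_j2^{-j}\ell(2^jx)$ exists,
is additive, and satisfies $|\mathbf Lx-\ell(x)|\le3r$. For
$\kappa_x^0\coloneqq\kappa_x-\mathbf Lx$ we get $\fm\{|\kappa^0_x|\le4r\}\ge\frac9{10}$ for all $x$.

\emph{Step 2: proof of~\eqref{cobound}.} The maps
$(\zeta,v)\mapsto(\theta_x\zeta,v+\kappa_x^0(\zeta))$ define a measure preserving action of $\Z^d$
on $\clZ\times\R^d$. By Step~1, the scalar products of $1_{\{|v|\le5r\}}$ with its translates under
this action are bounded below by a positive constant. By the mean ergodic theorem there is a
nonzero invariant function $h\in L^2(\clZ\times\R^d)$. The mass of the measure
$|h(\zeta,v)|^2\dd v$ is an invariant function of $\zeta$, hence almost surely a finite positive
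constant. Replacing $\zeta$ by $\theta_x\zeta$ translates this measure by $\kappa_x^0(\zeta)$.
So~\eqref{cobound} holds if $U(\zeta)$ is the vector of the least medians of its $d$ marginals.

\emph{Step 3: the crossing set.} For $\eta\in[-\pi,\pi]^d$ let
$w_\eta\coloneqq w(0)\ex^{-\ii\eta\cdot U}$. Let $\mu_\eta$ be the positive measure on $\T^d$
defined by $\E[(w_\eta\circ\theta_x)\overline{w_\eta}]=\int\ex^{-\ii x\cdot\gamma}\dd\mu_\eta(\gamma)$.
By~\eqref{cocycle} and~\eqref{cobound},
\[
\sum_y\widehat{\Gamma^\fm}(x,y)\ex^{-\ii y\cdot\eta}
=\int\ex^{-\ii x\cdot(\mathbf L^\top\eta+\gamma)}\,\dd\mu_\eta(\gamma).
\]
So $\Gamma^\fm$ is the image of $\dd\mu_\eta(\gamma)\,\dd\eta$ under
$(\gamma,\eta)\mapsto(\mathbf L^\top\eta+\gamma,\eta)$, where the first component is taken modulo
$2\pi\Z^d$. The map $\eta\mapsto w_\eta$ is continuous in $L^2(\fm)$, so $\eta\mapsto\mu_\eta$ is
continuous in total variation. Given $\vartheta>0$, choose finitely many of these measures so that
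every $\mu_\eta$ is within $\vartheta$ of one of them, and let $\overline\mu$ be their sum. Then
\[
\delta^{-1}\Gamma^\fm(\clX_\delta)\le C\vartheta+\int\delta^{-1}
\bigl|\{\eta\mid(\mathbf L^\top\eta+\gamma,\eta)\in\clX_\delta\}\bigr|\,\dd\overline\mu(\gamma).
\]
The integrand is bounded, and it remains to see that it tends to zero for each $\gamma$. Only
finitely many representatives of $\gamma$ in $\R^d$ contribute. For each of them consider
\[
q(\eta)\coloneqq|\mathbf L^\top\eta+\gamma|^2-1.
\]
The corresponding points $\eta$ satisfy $|\rho(\eta)|<\delta$, $|q(\eta)|\le3\delta$, and
$q(\eta)\rho(\eta)<0$.

Suppose that $q$ does not vanish identically on $\Sph$. As $d\ge2$, its zeros form a $\sigma$-null
set. The points in question satisfy $|q(\eta/|\eta|)|\le C\delta$, so their volume is $o(\delta)$.

Suppose now that $q$ vanishes on $\Sph$. Comparing $\eta$ and $-\eta$ shows that $q$ has no linear
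term, and then $q(\eta)=t(|\eta|^2-1)$ for some $t\in\R$. Since $q$ is convex, $t\ge0$. Thus
$q\rho\ge0$ everywhere, and there are no such points.
\end{proof}

\subsection{Absence of crossing}

\begin{lemma}\label{L:cross}
For every $W\in\clR$ we have $\Gamma_W(\clX_\delta)=o(\delta)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to weighted permutations.} By~\eqref{Gamma}, the expression
\[
[W]\coloneqq\limsup_{\delta\to0}\bigl(\delta^{-1}\Gamma_W(\clX_\delta)\bigr)^{1/2}
\]
is a seminorm on $\clR$. Let $\rn{W}\le1$ and $t>0$. Write $W=W'+W''$, where $W'$ keeps the entries
of modulus at most $t$. The moduli of the entries of $W_n$ add up to at most $n^d$, so the mass of
$\Gamma_{W'}$ is at most $t$. By Lemmas~\ref{L:Schur} and~\ref{L:shell}(i), for every $r\ge1$,
\[
\delta^{-1}\Gamma_{W'}(\clX_\delta)\le\delta^{-1}\int\varphi_\delta(\xi)\,\dd\Gamma_{W'}
\le C\sum_x|\widehat\Gamma_{W'}(x,0)|\langle x\rangle^{-\beta}\le C(tr^d+r^{-\beta}).
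\]
Hence $[W']\to0$ as $t\to0$. Each row and each column of $W_n''$ has at most $t^{-2}$ nonzero
entries. By the K\H{o}nig edge colouring theorem, $W_n''$ is a sum of $\lfloor t^{-2}\rfloor$
matrices with at most one nonzero entry in each row and in each column. Therefore it is enough to
treat the case
\[
W_n(z',z)=w_n(z)1_{\{z'=\pi_n(z)\}},\qquad|w_n|\le1,
\]
where $\pi_n$ is a permutation of $\Z_n^d$.

\emph{Step 2: the local limit.} Choose $z\in\Z_n^d$ uniformly at random and consider
\[
w(x)\coloneqq w_n(z+x),\qquad\kappa(x,x')\coloneqq\pi_n(z+x')-\pi_n(z+x),\qquad x,x'\in\Z^d.
\]
We represent $\kappa(x,x')$ in $[-n/2,n/2)^d$ and regard it as a point of the one-point
compactification $\Z^d\cup\{\infty\}$. The laws of $(w,\kappa)$ are stationary probability
measures on a compact metrizable space. Take their weak limit along the ultrafilter.

An event which prescribes or excludes finitely many finite values of $\kappa$ is open and closed.
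Hence the following properties hold almost surely in the limit: the relation
$\kappa(x,x')\ne\infty$ is an equivalence relation, and on each class $\Lambda$ we have
$\kappa(x,x')=\pi(x')-\pi(x)$ with $\pi$ injective. Each class thus gives a configuration
$(\Lambda,1_\Lambda w,\pi)$. For a Borel subset of $\clZ$, let its $\fm$-measure be the expected
number of classes whose configuration lies in it. Then $\fm$ is invariant and
$\fm\{0\in\Lambda\}=1$. In particular $\fm$ is $\sigma$-finite. Comparing~\eqref{Gammahat}
with~\eqref{Gamma-m} we see that $\Gamma_W=\Gamma^\fm$.

\emph{Step 3: decomposition.} The upper density of $\Lambda$ along centered cubes is an invariant
function on $\clZ$. Let $\fm_0$ be the restriction of $\fm$ to the set where it vanishes.
By~\eqref{Schur-m} and the Cauchy--Schwarz inequality, for $g\in C_c(\R^d\setminus\{0\})$,
\[
\bigl|\Gamma^{\fm_0}[\operatorname{Re}k_\delta^g,k_\delta]\bigr|^2
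\le C\int_{\{0\in\Lambda\}}\delta^d\sum_{x\in\Lambda}|g(\delta x)|^2\,\dd\fm_0.
\]
This tends to zero by dominated convergence. By Lemma~\ref{L:shell}(iii) and~\eqref{cross-k} we get
$\Gamma^{\fm_0}(\clX_\delta)=o(\delta)$.

The Wiener maximal inequality for $\Z^d$-actions~\cite[Ch.~6]{Kre85}, applied to
$1_{\{0\in\Lambda\}}$, shows that the set where the upper density exceeds $s>0$ has measure at most
$C/s$. So $\fm-\fm_0$ is a countable sum of finite invariant measures. By the ergodic
decomposition, $\fm-\fm_0=\int\fm_\iota\,\dd\iota$ for ergodic probability measures $\fm_\iota$ and
a $\sigma$-finite measure $\dd\iota$, and $\int\fm_\iota\{0\in\Lambda\}\,\dd\iota\le1$.
By~\eqref{Gamma-m}, $\Gamma^\fm=\Gamma^{\fm_0}+\int\Gamma^{\fm_\iota}\dd\iota$. One of the
Lemmas~\ref{L:mixing} and~\ref{L:rigid} applies to each $\fm_\iota$. We conclude by dominated
convergence, using~\eqref{dom}.
\end{proof}

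\begin{theorem}\label{T:nocross}
Let $d\ge2$. For every $W\in\clR$ and both choices of sign,
\[
\lim_{\varepsilon\to0}\ \limsup_{\delta\to0}\ \delta^{-1}
\Gamma_W(\Sigma_\delta^\pm\times\Sigma_\varepsilon^\mp)=0.
\]
\end{theorem}

\begin{proof}
Fix $L\ge1$. For small $\delta$, the set $\Sigma_\delta^\pm\times\Sigma_\varepsilon^\mp$ is
contained in the union of $\clX_{2L\delta}$ and the set in Lemma~\ref{L:scale}. By that lemma and
Lemma~\ref{L:cross}, the upper limit in $\delta$ is at most $\omega(\varepsilon)+CL^{-1/4}$. Now let
$L\to+\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Uniform bounds and the number of actuators}\label{S:number}

\subsection{The discrete torus}

\begin{theorem}\label{T:discrete}
For every $d\ge2$ and $c>0$ there is $\varepsilon>0$ with the following property. If
$n\ge1/\varepsilon$, $N\le(1+\varepsilon)m_n$, and $Q\colon\ell^2(\Z_n^d)\to\mathbb C^N$ satisfies
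$\rn{Q}\le1$, then
\[
\cnt(Q\Pi_n,c)\le(1-\varepsilon)m_n.
\]
\end{theorem}

\begin{proof}
Otherwise there are, along a sequence $n\to+\infty$, matrices $Q_n$ with $\rn{Q_n}\le1$, with at
most $(1+o(1))m_n$ rows, and with $\cnt(Q_n\Pi_n,c)\ge(1-o(1))m_n$. The singular value
decomposition gives orthogonal projections $Z_n$ and $Z_n'$ of rank $o(n^d)$ such that
\[
\Pi_nQ_n^*Q_n\Pi_n\ge c^2(\Pi_n-Z_n),\qquad Q_n\Pi_nQ_n^*\ge c^2(\Id-Z_n').
\]
We use section~\ref{S:cross} along this sequence. The elements $T\coloneqq(Q_n^*Q_n)\in\clR$ and
$\Pi\coloneqq(\Pi_n)\in\clB$ satisfy
\begin{equation}\label{two}
\Pi T\Pi\ge c^2(\Pi-Z),\qquad T\Pi T\ge c^2(T-Z''),
\end{equation}
where $Z,Z''\in\clB$ have ranks $o(n^d)$.

\emph{Step 1: two states which agree on $\clR$.} With limits along a free ultrafilter on a sequence
$\delta\to0$, we set
\[
\tau^\pm(X)\coloneqq\Lim_{\delta\to0}\frac{\tau\bigl(X1_{\Sigma_\delta^\pm}(D)\bigr)}{|\Sigma_\delta^\pm|},
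\qquad|X|_\pm\coloneqq\tau^\pm(X^*X)^{1/2},\qquad X\in\clB.
\]
The functionals $\tau^\pm$ are positive, satisfy $\tau^\pm(\Id)=1$, and vanish on bounded sequences
of rank $o(n^d)$. Also $|XY|_\pm\le\|X\|\,|Y|_\pm$.

Let $X\in\clR$. Then $|\tau(Xf(D))|\le\|X\|\int|f|$ for Riemann integrable $f$, and
\[
\sum_{x\in\Z^d}|\tau(XS_x)|\le\Lim n^{-d}\sum_{z,z'}|X_n(z',z)|\le\rn{X}.
\]
Hence $f\mapsto\tau(Xf(D))$ is the integration against a continuous function on $\T^d$. Both
$\tau^+(X)$ and $\tau^-(X)$ are equal to the mean of this function over $\Sph$.

Let $\clH$ be the Hilbert space obtained from $\clR$ and the seminorm $|\cdot|_+=|\cdot|_-$, by
separation and completion. Let $\psi\in\clH$ be the class of $\Id$. Left multiplication is a
$*$-representation of $\clR$ by bounded operators on $\clH$, and $\clR\psi$ is dense. The shifts
act as a unitary representation of $\Z^d$, with a projection valued spectral measure $\mathsf E$ on
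$\T^d$. For smooth $f$, the element $f(D)$ acts as $\int f\,\dd\mathsf E$. We set
\[
P_{\rm o}\coloneqq\mathsf E\{|\xi|<1\},\qquad P_{\rm c}\coloneqq\mathsf E\{|\xi|\le1\}.
\]
Since $(f(D)\psi,\psi)_\clH=\int f\,\dd\sigma$, the unit vector $\psi$ satisfies
$P_{\rm c}\psi=\psi$ and $P_{\rm o}\psi=0$.

\emph{Step 2: the state $\tau^-$ sees the closed ball.} Let $g_\varepsilon$ be smooth with values
in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge1+\varepsilon$. Then
$g_\varepsilon(D)\to P_{\rm c}$ strongly in $\clH$. For $W\in\clR$, by~\eqref{Gamma} and
Theorem~\ref{T:nocross},
\[
|(g_\varepsilon(D)-\Pi)W|_-^2\le C\limsup_{\delta\to0}\delta^{-1}
\Gamma_W(\Sigma_\delta^-\times\Sigma_\varepsilon^+)\to0\quad\text{as }\varepsilon\to0.
\]
We let $\varepsilon\to0$ in $\tau^-(W^*g_\varepsilon(D)Xg_\varepsilon(D)W)$, for $X=T$ and for
$X=\Id$. With the first inequality in~\eqref{two} we obtain
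\[
(TP_{\rm c}W\psi,P_{\rm c}W\psi)_\clH=\tau^-(W^*\Pi T\Pi W)\ge c^2\tau^-(W^*\Pi W)
=c^2|P_{\rm c}W\psi|_\clH^2.
\]
By density,
\begin{equation}\label{closed}
(Tv,v)_\clH\ge c^2|v|_\clH^2\quad\text{for all }v\in P_{\rm c}\clH.
\end{equation}

\emph{Step 3: the state $\tau^+$ sees the open ball.} Let $h_\varepsilon$ be smooth with values in
$[0,1]$, equal to $1$ for $|\xi|\le1-\varepsilon$ and to $0$ for $|\xi|\ge1$. Then
$h_\varepsilon(D)\to P_{\rm o}$ strongly. Theorem~\ref{T:nocross}, applied to $TW\in\clR$, gives
$|(h_\varepsilon(D)-\Pi)TW|_+\to0$. With the second inequality in~\eqref{two} we obtain
\[
|P_{\rm o}TW\psi|_\clH^2=\tau^+(W^*T\Pi TW)\ge c^2\tau^+(W^*TW)=c^2(TW\psi,W\psi)_\clH.
\]
By density,
\begin{equation}\label{open}
|P_{\rm o}Tv|_\clH^2\ge c^2(Tv,v)_\clH\quad\text{for all }v\in\clH.
\end{equation}

\emph{Step 4: the contradiction.} By~\eqref{closed}, the operator $P_{\rm o}TP_{\rm o}$ is
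invertible on $P_{\rm o}\clH$. So there is $v_0\in P_{\rm o}\clH$ with
$P_{\rm o}Tv_0=P_{\rm o}T\psi$. The vector $v\coloneqq\psi-v_0$ belongs to $P_{\rm c}\clH$, and it
is nonzero because $\psi$ is orthogonal to $v_0$. As $P_{\rm o}Tv=0$, inequality~\eqref{open} gives
$(Tv,v)_\clH\le0$. This contradicts~\eqref{closed}.
\end{proof}

\subsection{A surplus of actuators is necessary}
We can now prove the main result.

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:dom} hold and let $c,K>0$. There are $\varepsilon>0$, depending only on $d$
and $c/K$, and an integer $M_0$, independent of the actuators, with the following property. If
$M\ge M_0$ and $\Phi$ is a family of $N\le(1+\varepsilon)M$ actuators satisfying
Assumption~\ref{A:act}, then
\[
\cnt(\Theta_M(\Phi),c)\le(1-\varepsilon)M.
\]
In particular, for $K=1$, every disjoint family of at most $(1+\varepsilon)M$ actuators satisfies
$C_M(\Phi)>1/c$.
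\end{theorem}

\begin{proof}
Let $2\varepsilon$ be the number given by Theorem~\ref{T:discrete} for the threshold $c/(2C_dK)$.
Take $R$ from Lemma~\ref{L:torus} with $\vartheta\coloneqq\varepsilon c^2/(4K^2)$. Let
$B^*y\coloneqq((y,\Phi_j)_H)_{j=1}^N$. By Assumption~\ref{A:act} we have $\|B^*\|\le K$. The
entries of $Q\coloneqq B^*R$ have moduli at most $(|R1_z|,|\Phi_j|)_H$, so $\rn{Q}\le C_dK$. The
nonzero singular values of $\Theta$ are those of
\[
B^*P_M=Q\Pi_n(R\Pi_n)^*+B^*(P_M-R\Pi_nR^*).
\]
For large $M$ we have $n\ge1/(2\varepsilon)$ and $(1+\varepsilon)M\le(1+2\varepsilon)m_n$.
Using~\eqref{count}, the bound $\|R\Pi_n\|\le1$, and Theorem~\ref{T:discrete}, we find
\[
\cnt(\Theta,c)\le\cnt(Q\Pi_n,c/2)+4c^{-2}K^2\vartheta M\le(1-2\varepsilon)M+\varepsilon M.
\]
The last statement follows from Lemma~\ref{L:sing}.
\end{proof}

The theorem also restricts the other families of eigenfunctions admitted
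in~\cite[Assum.~2.4]{Rod22}.

\begin{corollary}\label{C:other}
Let Assumption~\ref{A:dom} hold and let $C\ge1$. There is $\varepsilon>0$, depending only on $d$
and $C$, such that the following is true for all large $M$. Let $\clU$ be spanned by a disjoint
family of $M$ actuators, and let $\clE$ be spanned by $M$ of the eigenfunctions $e_i$. If
$H=\clU\oplus\clE^\perp$ and $\|P_\clU^{\clE^\perp}\|\le C$, then $\clE$ omits at least
$\varepsilon M$ of the functions $e_1,\dots,e_M$.
\end{corollary}

\begin{proof}
By the proof of Lemma~\ref{L:sing}, $|B^*y|\ge|y|_H/C$ for all $y\in\clE$. Hence
$\dim(\clE\cap\clE_M)\le\cnt(\Theta_M(\Phi),1/C)$, and Theorem~\ref{T:main} applies.
\end{proof}

\subsection{Any proportional surplus is sufficient}
We use the following case of the restricted invertibility theorem of Spielman and
Srivastava~\cite{SS12}. If $G$ is an orthogonal projection of rank $k$ in $\R^{N'}$ and $0<t<1$,
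then there is a set $J$ of at least $\lfloor t^2k\rfloor$ coordinates such that
\begin{equation}\label{RI}
|Gv|^2\ge(1-t)^2\tfrac k{N'}|v|^2\quad\text{for all $v$ supported in $J$}.
\end{equation}

\begin{theorem}\label{T:cubes}
Let Assumption~\ref{A:dom} hold and let $r\in(0,1)$. There is $C=C(\Omega,r)$ such that, for every
$\varepsilon\in(0,1)$ and all large $M$, there are at most $(1+\varepsilon)M$ pairwise disjoint
congruent cubes in $\Omega$, of total volume at most $r|\Omega|$, whose normalized indicator
functions satisfy $C_M(\Phi)\le C/\varepsilon$.
\end{theorem}

\begin{proof}
Let $O_1,\dots,O_{N'}$ be the cubes contained in $\Omega$ of a grid of side $h=\gamma M^{-1/d}$.
Let $\omega_j\subset O_j$ be the concentric cube of volume $rh^d$, and let
$\Phi_j\coloneqq|\omega_j|^{-1/2}1_{\omega_j}$. For $f\in\clE_M$, let $f_h$ be equal on $O_j$ to
the mean of $f$ over $\omega_j$, and to zero outside these cubes. Then
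\[
|f-f_h|_H^2\le Ch^2|\nabla f|_H^2+Ch|f|_H|f|_{H^1(\Omega)}.
\]
The first term comes from the Poincar\'e inequality in the cubes. The second bounds the integral of
$f^2$ over the boundary layer of width $\sqrt d\,h$, and is obtained by integrating the derivative
of $f^2$ along segments in Lipschitz charts.

By the Weyl law, $|f|_{H^1(\Omega)}\le CM^{1/d}|f|_H$. So we can fix $\gamma=\gamma(\Omega,r)$ such
that, for large $M$, we have $|f-f_h|_H\le\frac12|f|_H$ and $2M\le N'\le C_1M$. The vector
$v_f\coloneqq((f,\Phi_j)_H)_{j=1}^{N'}$ then satisfies
\[
|v_f|^2=r|f_h|_H^2\ge\tfrac r4|f|_H^2.
\]
Let $G$ be the orthogonal projection onto the orthogonal complement of $\{v_f\mid f\in\clE_M\}$.
Its rank is $N'-M\ge N'/2$. We apply~\eqref{RI} with $t=1-\varepsilon/(4C_1)$ and set
$s\coloneqq(1-t)^2/2$. With $1_J$ the coordinate projection,
$\|1_J(\Id-G)\|^2=\|(\Id-G)1_J\|^2\le1-s$. Therefore
\[
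\sum_{j\notin J}(f,\Phi_j)_H^2\ge s|v_f|^2\ge\tfrac{rs}4|f|_H^2\quad\text{for all }f\in\clE_M.
\]
The number of indices outside $J$ is at most $M+(1-t^2)N'+1$, which is at most $(1+\varepsilon)M$
if $M\ge2/\varepsilon$. We keep these cubes and apply Lemma~\ref{L:sing}.
\end{proof}

\begin{corollary}\label{C:iff}
Let Assumption~\ref{A:dom} hold, let $r\in(0,1)$, and let $(N_M)_{M\ge1}$ be positive integers. The
following statements are equivalent.
\begin{enumerate}
\item[(i)] There are disjoint families $\Phi^M$ of $N_M$ actuators with
$\limsup_MC_M(\Phi^M)<+\infty$.
\item[(ii)] There are such families consisting of normalized indicator functions of cubes of total
volume at most $r|\Omega|$.
\item[(iii)] $\liminf_MN_M/M>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{T:main}. If (iii) holds, we use
Theorem~\ref{T:cubes} with $r/2$ and add small disjoint cubes until there are $N_M$ of them. Adding
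actuators does not increase $C_M$.
\end{proof}

\section{Further remarks}\label{S:remarks}

\subsection{On stabilization}
By Lemma~\ref{L:sing}, the span of the actuators in Theorem~\ref{T:cubes} contains an
$M$-dimensional space $\clW_M$ such that~\eqref{hyp} holds. We can apply~\cite[Thm.~2.8]{Rod22},
with a basis of $\clW_M$ in the role of the actuators. It gives the following statement. For every
$\mu>0$, all large $M$, and all $\lambda\ge\mu$, there is $\varrho\ge1$ such that the solutions
of~\eqref{sys}--\eqref{feed} satisfy
\[
|y(t)|_H\le\varrho\,\ex^{-\mu(t-s)}|y(s)|_H,\qquad t\ge s\ge0.
\]
In the computation of the input, the inverse of $\Theta$ is replaced by the right inverse
$\Theta^\top(\Theta\Theta^\top)^{-1}$.

Theorem~\ref{T:main} does not say that the feedback with $N=M$ is unstable. The sufficient
condition for stability in~\cite{KR19}, recalled in~\cite[(1.5)]{Rod20}, allows the norm of the
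projection to grow as $o(\alpha_{M+1}^{1/2})$. Such growth is not excluded here.

\subsection{On the size of the input}
The growth of the projection is visible in the control. Let $N=M$, let the family be disjoint with
$C_M(\Phi)<+\infty$, and take $a=0$, $b=0$, and $\lambda\ge2\alpha_M$. Then
$P_My(t)=\ex^{-\lambda t}P_My_0$, and so
\[
\int_0^{+\infty}|u|^2\,\dd t=\frac1{2\lambda}\bigl|P_\clU^{\clE_M^\perp}(A-\lambda\Id)P_My_0\bigr|_H^2.
\]
The supremum over $|y_0|_H=1$ lies between $\frac\lambda8C_M(\Phi)^2$ and
$\frac\lambda2C_M(\Phi)^2$. For $d=1$ and the actuators in~\cite{RS20} it is $O(\lambda)$,
uniformly in $M$. For $d\ge2$ no choice of $M$ disjoint actuators has this property.

\subsection{On the assumptions}
Some restriction on the actuators is needed, since $\Phi_j=e_j$ gives $\Theta=\Id$. We make no
claim about families for which the constant in Assumption~\ref{A:act} is unbounded.

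Theorem~\ref{T:nocross} is false for $d=1$. Multiplication by $\ex^{\ii\xi_nz}$, with
$\xi_n\in\frac{2\pi}n\Z$ and $\xi_n\to2$, has regular norm one. In the limit it sends the frequency
$-1+s$ to $1+s$, that is, from just inside $[-1,1]$ to just outside. Opposite faces of a box can be
exchanged in the same way. This agrees with the uniform bounds known for intervals and for
Cartesian products, whose frequencies fill a box.

\section{Conclusions}\label{S:concl}
In a bounded Lipschitz domain of dimension $d\ge2$, the oblique projection onto $M$ disjoint
actuators, along the orthogonal complement of the first $M$ eigenfunctions of the Laplacian, is
never uniformly bounded. Optimizing the positions or the shapes of the actuators cannot change
this. A uniform bound with disjoint actuators requires either omitting a fixed proportion of the
first eigenfunctions, as Cartesian products do in rectangles, or adding a fixed proportion of
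actuators. The second option is available in every such domain, with any positive proportion.

\subsection{Open questions}
The proof is by compactness and gives no rate. We do not know how fast the least value of
$C_M(\Phi)$ over disjoint families with $N=M$ grows, nor whether the order $\varepsilon^{-1}$ in
Theorem~\ref{T:cubes} is optimal. We also do not know for which nonrectangular domains a uniform
bound can be reached with $M$ disjoint actuators and $M$ eigenfunctions other than the first ones,
as allowed in~\cite[Assum.~2.4]{Rod22}. Corollary~\ref{C:other} gives only a necessary condition.

\end{document}
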